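# Exact Algorithms for Nonconvex Isotonic Regression on Trees and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling solves isotonic regression on a rooted tree when the losses are convex, but common robust losses and sparse penalties have concave pieces. We give an algorithm that finds an exact global minimizer for arbitrary piecewise quadratic losses on any partial order. It runs in polynomial time on trees, on series-parallel orders, and on all constraint graphs of bounded treewidth, without being given a decomposition. For $p$ variables, input size $N$ and treewidth $\omega$, the time is $p^{O(\omega)}\,\mathrm{poly}(N)$, and total variation penalties are allowed. We also prove a converse: under the Exponential Time Hypothesis the exponent must grow linearly with $\omega$, even for the proximity operator of MCP or SCAD.

## 1. Introduction

How should we estimate effects that increase along a hierarchy, when some observations are gross outliers or most effects are zero? The hierarchy leads to isotonic regression [1]. Outliers and sparsity suggest a redescending loss, or a penalty such as SCAD [2] or MCP [3]. These functions have concave pieces, so computing the estimator is a global optimization problem.

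For convex losses, efficient algorithms exist on every directed acyclic graph (DAG) [4]. Yu and Xing [5] studied how far the classical pooling method reaches. They showed that it is exact on rooted trees, and that convexity is necessary for its correctness. On a chain they also handled penalties with a fixed number of convex pieces. General DAGs were left open.

Later work on nonconvex losses is mostly approximate or restricted to chains. If the values are confined to a finite set, the problem is a minimum cut [6]. Bach [7] used discretization to reach accuracy $\epsilon$ on any DAG in time polynomial in $1/\epsilon$, and asked for adaptive schemes. His observation that assigning variables to intervals is a submodular problem also yields exact algorithms when every piece is convex. On chains, Lim [8] accelerated the discretized dynamic program by pruning, and Gagneux, Massias and Soubies [9] showed that pooling finds local minimizers for sorted nonconvex penalties.

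The closest exact method is the message passing of Kolmogorov, Pock and Rolinek [10] for total variation on a tree. They note that it applies to nonconvex piecewise quadratic terms, but that the number of breakpoints could grow exponentially. We know of no earlier polynomial bound for such terms, even on trees. Treewidth has also been studied for box-constrained quadratic programs [11], where variables interact through products instead of order constraints.

Our goal is to determine how the cost of exact nonconvex fitting depends on the order. In §3 we present an algorithm whose running time is polynomial in a combinatorial count (Theorem 1). In §4 we bound this count by $p^{O(b)}$, where $b$ measures how easily the order can be cut in two (Theorem 2). This gives polynomial time on trees, graphs of bounded treewidth and series-parallel orders. In §5 we show that the linear growth of the exponent is unavoidable (Theorem 3).

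Throughout we consider pieces of degree at most two, and we count bit operations.

## 2. Problem definition

Let $G$ be a DAG on $V=\{1,\dots,p\}$, and let $\mathcal K=\{\mathbf x\in\mathbb R^p: x_i\le x_j\text{ for every arc } i\to j\}$. We consider

$$\min_{\mathbf x\in\mathcal K\cap[0,1]^p}\ F(\mathbf x):=\sum_{i=1}^p g_i(x_i).\tag{1}$$

The input includes a finite set $C_0\subset[0,1]$ of rational *knots*, containing $0$ and $1$. A *piece* is an open interval between consecutive knots. Each $g_i$ is lower semicontinuous, takes rational values at the knots, and is a rational polynomial of degree at most two on each piece. The input length is $N$ and the optimal value is $F^\star$. Treewidth refers to the underlying undirected graph.

**Example 1** (Sparsity). The order-restricted proximity problem of [5] is

$$\min_{\mathbf x\in\mathcal K}\ \sum_i w_ix_i^2-m_ix_i+\lambda_if(x_i),\qquad w_i>0,\ \lambda_i\ge0.\tag{2}$$

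Let $f$ be MCP, SCAD, the capped $\ell_1$ penalty or the $\ell_0$ penalty. Comparison with $\mathbf x=\mathbf 0$ confines the minimizers to a box of polynomial bit length, and rescaling gives (1).

**Example 2** (Robust regression). We may take $g_i(x)=\ell(x-y_i)$, where $\ell$ is Hampel's loss or the truncated square.

**Example 3** (Soft constraints). A penalty $c(x_i-x_j)_+$ with $c\ge0$ equals the minimum of $c(z-x_j)$ over a new variable $z\ge x_i,x_j$. Thus (1) covers nearly isotonic and total variation penalties. The new nodes preserve planarity and keep treewidth $\omega$ at most $\max(\omega,2)$.

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. Separability gives

$$F(\mathbf x\wedge\mathbf y)+F(\mathbf x\vee\mathbf y)=F(\mathbf x)+F(\mathbf y).\tag{3}$$

Hence (1) has a least minimizer $\mathbf x^\star$.

A *label set* is a finite set $A$ with $C_0\subseteq A\subset[0,1]$. For $\Omega\subseteq V$, a *box* is a pair $\beta=(\mathbf l,\mathbf u)$ of vectors in $A^\Omega$ such that some $\mathbf x\in A^\Omega$ with $\mathbf l\le\mathbf x\le\mathbf u$ obeys the arcs inside $\Omega$. Equivalently, $l_i\le u_j$ whenever $i=j$ or a path in $\Omega$ leads from $i$ to $j$. Let $X(\beta)$ be the least minimizer of $\sum_{i\in\Omega}g_i(x_i)$ among these vectors. One minimum cut on $O(|\Omega||A|)$ nodes computes it [6].

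We use the standard monotonicity property [12]:

$$\beta\le\beta'\quad\Longrightarrow\quad X(\beta)\le X(\beta').\tag{4}$$

Indeed, the meet of the two solutions lies in $\beta$ and their join lies in $\beta'$. By (3), the meet is optimal for $\beta$.

## 3. The refine-and-prune algorithm

Fix a label set $A$ and a node $j$. For $t\in A$, let $\mathbf y^j(t)$ be the least minimizer of $F$ over $\mathcal K\cap A^p$ subject to $x_j=t$. Its coordinates fall into three classes: below $t$, equal to $t$, and above $t$.

A *run* is a maximal sequence of consecutive labels in one piece on which these classes do not change. Its *block* is the middle class. Let $\nu$ be the largest number of runs in a piece, over all $A$ and $j$.

**Theorem 1.** *An exact minimizer of (1) can be computed deterministically in time polynomial in $N$ and $\nu$.*

The algorithm maintains a set of candidate values. It alternately adds labels around the candidates and discards everything except a few points for each run.

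Consider all quadratics $\sum_{i\in B}g_i$, with $B\subseteq V$, on all pieces. By clearing denominators we compute an integer $Q$ of $\mathrm{poly}(N)$ bits with two properties. Every nonzero leading coefficient has absolute value in $[1/Q,Q]$. Every vertex of such a parabola has denominator at most $Q$. Put $R=170p^3$, and let $L$ be the least integer with $\theta:=R2^{-L}<1/(2Q^3)$.

Starting from $C=C_0$, repeat the following $L$ times.

1. **Refine.** Let $A=[0,1]\cap\{c\pm k2^{-e}: c\in C,\ 0\le k\le2R,\ 0\le e\le L\}$, with $k,e$ integers.
2. **Prune.** Compute $\mathbf y^j(t)$ for all $j\in V$ and $t\in A$. Let $C'$ consist of the knots, the two ends of each run, and, for each run with block $B$, the vertex of $\sum_{i\in B}g_i$ if it exists and lies in $[0,1]$. Replace $C$ by $C'$.

Finally, replace each point of $C$ by a nearest fraction with denominator at most $Q$, using continued fractions. Solve the discrete problem on these fractions and the knots.

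**Lemma 1.** *Along a run, the coordinates of $\mathbf y^j(t)$ outside the block are constant. In particular, they lie outside the interval spanned by the run.*

*Proof.* Let $t<t'$ be consecutive labels of the run. In both solutions the upper class has values at least $t'$, and all other values are at most $t'$. So exchanging the two upper parts preserves feasibility. They therefore have equal cost, and they coincide because both solutions are least minimizers. The lower class is treated in the same way. ∎

Let $v$ be a value of $\mathbf x^\star$ that is not a knot. The coordinates equal to $v$ can move together slightly in either direction. Their total loss is therefore minimized locally at $v$, and it is not locally constant because $\mathbf x^\star$ is least. On the piece containing $v$, this loss has the form

$$a_v(t-v)^2+\text{const},\qquad a_v>0.\tag{5}$$

The next lemma shows that pruning keeps a point near $v$.

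**Lemma 2.** *Let $\tilde{\mathbf x}\in\mathcal K\cap A^p$ satisfy $F(\tilde{\mathbf x})\le F^\star+\eta$, and let $\rho=\operatorname{dist}(v,C')>0$. Suppose that $|\tilde x_j-v|\le3\rho/4$ whenever $|x_j^\star-v|\le\rho/2$. Then $a_v\rho^2\le7200\,p^5\eta$.*

*Proof.* The window $W=(v-\rho,v+\rho)$ lies in one piece. Let $a_i$ be the leading coefficient of $g_i$ there. Choose open intervals $W^-\subseteq(v-\rho/2,v)$ and $W^+\subseteq(v,v+\rho/2)$, each of length $\rho/(2p)$, containing no value of $\mathbf x^\star$. Let $D$ be the set of nodes whose optimal values lie between these intervals. By (5), $a_v\le\sum_{i\in D}a_i$.

Call a map $\mathbf z:W\to\mathcal K\cap[0,1]^p$ a *slide* if each coordinate is either $t$ or a constant outside $W$. Its *excess* is $\sup_tF(\mathbf z(t))-F^\star$. Meets and joins of slides are slides. By (3), their excess is at most the sum of the two excesses.

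*Each node of $D$ moves in a cheap slide.* Let $j\in D$. The run of $j$ containing $\tilde x_j$ spans $W$, since its ends belong to $C'$. By Lemma 1, placing its block at any real $t\in W$ defines a slide, which we again call $\mathbf y^j$.

The function $F(\mathbf y^j(t))-F^\star$ is a nonnegative quadratic on $W$. It is monotone because $W$ contains no vertex, and it is at most $\eta$ at $\tilde x_j$. So it lies in $[0,\eta]$ on an end interval of length $\rho/4$. Lagrange interpolation at the ends and midpoint of that interval bounds it by $225\eta$ on $W$.

*The moving sets can be made disjoint.* For $m\in D$ define

$$Z(m)=\{j\in D:y^j_m(t)\ge t\},\qquad \mathbf z^m=\bigwedge_{j\in Z(m)}\mathbf y^j.$$

The set $Z(m)$ does not depend on $t\in W$ and contains $m$, so $z^m_m(t)=t$. If $i\in D$ and $z^m_i(t)>t$, then $Z(m)\subseteq Z(i)\setminus\{i\}$, and hence $|Z(i)|>|Z(m)|$.

List $D$ by nonincreasing $|Z(m)|$, and put

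$$\hat{\mathbf z}^m(t)=\mathbf z^m(t)\vee\bigvee_{m'\text{ before }m}\mathbf z^{m'}(v+\rho),$$

where values at $v+\rho$ are limits. By lower semicontinuity, this slide has excess at most $225p^2\eta$. Its moving set is

$$T_m=\{i: z_i^m(t)=t,\ \text{and } z_i^{m'}(t)<t\text{ for all }m'\text{ before }m\}.$$

These sets are disjoint. They also cover $D$. Indeed, for $i\in D$ the first $m$ with $z_i^m(t)\ge t$ comes no later than $i$. Then $|Z(m)|\ge|Z(i)|$, which forces $z^m_i(t)=t$.

*Their curvatures are small.* On $W^+$, the function $F(\mathbf x^\star\vee\hat{\mathbf z}^m(t))-F^\star$ is a quadratic with values in $[0,225p^2\eta]$, by (3). Its leading coefficient is the sum of $a_i$ over those $i\in T_m$ with $x^\star_i$ below $W^+$.

A quadratic with leading coefficient $a$ varies by at least $|a|\ell^2/4$ on an interval of length $\ell$. So this sum has absolute value at most $3600p^4\eta/\rho^2$. The same holds for $W^-$. Subtracting gives $\sum_{i\in T_m\cap D}a_i\le7200p^4\eta/\rho^2$, and summing over $m$ finishes the proof. ∎

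*Proof of Theorem 1.* If every value of $\mathbf x^\star$ is a knot, the final step succeeds. Otherwise, for its other values $v$ define

$$d_v=\max(\operatorname{dist}(v,C),\theta),\qquad \Phi(C)=\max_va_vd_v^2.$$

Refinement guarantees that

$$\operatorname{dist}(x,A)\le\max(\operatorname{dist}(x,C),\theta)/R\qquad\text{for all }x\in[0,1].$$

To see this, walk toward $x$ from its nearest point of $C$, using as step the largest power of two not exceeding the right side.

Round $\mathbf x^\star$ to the nearest labels, with ties downward. The result $\tilde{\mathbf x}$ is isotonic. Knots do not move, and other values stay in the closure of their piece. By (5) and lower semicontinuity, $F(\tilde{\mathbf x})\le F^\star+\eta$ with $\eta=p\Phi(C)/R^2$.

Fix $v$ and put $\rho=\operatorname{dist}(v,C')$. If $\rho\le d_v/2$, then $a_v\rho^2\le\Phi(C)/4$. Otherwise, each value within $\rho/2$ of $v$ moves by at most $(d_v+\rho/2)/R\le\rho/4$. Lemma 2 then gives $a_v\rho^2\le7200p^6\Phi(C)/R^2\le\Phi(C)/4$. Thus

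$$\Phi(C')\le\max(\Phi(C)/4,\ Q\theta^2).$$

Initially $\Phi\le Q$. After $L$ rounds $\Phi\le Q\theta^2$, so each $v$ is within $Q\theta<1/(2Q^2)$ of a candidate. It is the unique nearest fraction of denominator at most $Q$ to that candidate. The final label set therefore contains all values of $\mathbf x^\star$.

After every round, $|C|\le|C_0|(1+3p\nu)$. Every label in the loop is a knot or a vertex plus a multiple of $2^{-L}$, so it has polynomial bit length. The time bound follows. ∎

## 4. Polynomial time on orders of bounded width

It remains to bound $\nu$. Consider a split $\Omega=\Omega_1\sqcup\Omega_2$ of a set of nodes, and call an arc *crossing* if it joins the two parts. For $S\subseteq\Omega$, let $\partial^+S$ be the set of heads of crossing arcs with tail in $S$. Let $\partial^-S$ be the set of tails of crossing arcs with head in $S$.

**Definition 1** (Width). *$G$ has width at most $b$ if every $\Omega\subseteq V$ with $|\Omega|\ge2$ splits into two parts of size at most $2|\Omega|/3$ so that $\partial^+S$ and $\partial^-S$ each take at most $2^b$ values as $S$ varies.*

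This is a directed separator version of Boolean-width [13].

**Example 4** (Treewidth). If $G$ has treewidth $\omega$, then every $\Omega$ contains a set $Y$ of at most $\omega+1$ nodes whose removal leaves components of size at most $|\Omega|/2$ [14]. Distribute these components and the nodes of $Y$ into two parts of size at most $2|\Omega|/3$. Every crossing arc meets $Y$, so $\partial^\pm S$ is determined by $S\cap Y$ and $\partial^\pm S\cap Y$. The width is at most $2\omega+2$.

**Example 5** (Dense orders). Let $G$ contain all comparable pairs. In a series-parallel order, the binary composition tree of $\Omega$ has a subtree with between one third and two thirds of the leaves. Every other element compares in the same way with all these leaves, so the width is at most 2. Interval orders have nested neighborhoods, hence width $O(\log p)$. The same bound holds for two-dimensional orders, by splitting at the lexicographic median.

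**Theorem 2.** *If some DAG defining $\mathcal K$ has width at most $b$, where $b\ge1$, then $\nu=O(p^{O(b)})$. Consequently the algorithm of §3 solves (1) exactly in time $p^{O(b)}\,\mathrm{poly}(N)$.*

Counting by repeated halving goes back to Gusfield [15], and was applied to bounded treewidth in [16, 17]. In those parametric problems, each parameter value is optimized separately. Here the level sets at different heights constrain one another, and the hybrid boxes below are what control this dependence.

*Proof.* Fix a label set $A$ and a piece $I$. A *sweep* on $\Omega$ is a sequence $(\beta^r,s_r)$ of boxes and thresholds $s_r\in I$ such that:

- both $\beta^r$ and $s_r$ are nondecreasing in $r$;
- each of the $2|\Omega|$ bounds is either *high* (greater than $s_r$ for every $r$) or *low* (at most $s_r$ for every $r$).

Its level sets are $S_r=\{i:X_i(\beta^r)>s_r\}$. Let $\tau(\Omega)$ be the largest number of indices $r$ with $S_r\ne S_{r+1}$ in any sweep.

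Pinning $x_j=t$ for $t\in A\cap I$ gives two sweeps on $V$, with thresholds $t$ and $t-\epsilon$ for small $\epsilon>0$. Hence $\nu\le2\tau(V)+1$.

*Free values.* Call $v\in I$ *free* for $\beta$ if $X(\beta)$ takes the value $v$ but no bound of $\beta$ equals $v$. We claim that the set $B=\{i:X_i(\beta)=v\}$ determines $v$.

Let $v^-<v<v^+$ be the neighboring labels, and let $q$ be the quadratic that agrees with $\sum_{i\in B}g_i$ on $I$. Moving $B$ to either neighbor is feasible. Since $X(\beta)$ is the least minimizer, lower semicontinuity gives $q(v^-)>q(v)$ and $q(v^+)\ge q(v)$. So $q$ is strictly convex, and $v$ is its least minimizer on $A\cap\bar I$. This proves the claim.

*Hybrid boxes.* In a sweep, form $\hat\beta^r$ by taking the low bounds from $\beta^r$ and the high bounds from $\beta^{r+1}$. To check that this is a box, consider a required inequality $l_i\le u_j$. If $l_i$ is high, so is $u_j$, and both come from $\beta^{r+1}$. If $l_i$ is low, then $\hat l_i=l_i^r\le u_j^r\le\hat u_j$.

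We have $\beta^r\le\hat\beta^r\le\beta^{r+1}$, and no bound of $\hat\beta^r$ lies in $(s_r,s_{r+1}]$.

Let $h$ be the maximum or minimum of a fixed nonempty set of coordinates. Say that $h$ *drops* at step $r$ if $h(X(\beta^r))>s_r$ and $h(X(\beta^{r+1}))\le s_{r+1}$. In that case, (4) shows that

$$v_r:=h(X(\hat\beta^r))\in(s_r,s_{r+1}]\quad\text{is free for }\hat\beta^r.\tag{6}$$

Different steps give different values $v_r$. If $|\Omega|=1$, there is only one possible set $B$, so the single coordinate drops at most once. Thus $\tau(\Omega)\le3$.

*Splitting.* Let $\Omega=\Omega_1\sqcup\Omega_2$ be as in Definition 1. Put $\kappa=4^b$ and $\sigma=\tau(\Omega_1)+\tau(\Omega_2)$. For $\mathbf x=X(\beta)$ and $i\in\Omega$, define the *ports*

$$\underline x_i=\max\{x_j:j\to i\text{ is crossing}\},\qquad \bar x_i=\min\{x_j:i\to j\text{ is crossing}\},$$

with values $0$ and $1$, respectively, if the set is empty. On each part, $\mathbf x$ is the least minimizer for the box with bounds $\max(l_i,\underline x_i)$ and $\min(u_i,\bar x_i)$. By (4), these boxes increase with $\beta$.

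The *interface* at threshold $s$ is the set of ports that exceed $s$. For the level set $S$, it is determined by $\partial^+S$ and $\partial^-(\Omega\setminus S)$. So there are at most $\kappa$ interfaces. The terms of a sweep that share an interface induce sweeps on both parts. Therefore:

$$\text{along terms with the same interface, the level set changes at most }\sigma\text{ times.}\tag{7}$$

*Counting drops.* At each step where some port drops, choose one such port and take $v_r$ from (6). For small $\epsilon>0$, both $(\hat\beta^r,v_r)$ and $(\hat\beta^r,v_r-\epsilon)$, indexed by these steps, are sweeps. The difference of their level sets is $B_r=\{i:X_i(\hat\beta^r)=v_r\}$.

Classify these steps by their two interfaces. There are at most $\kappa^2$ classes, and by (7) the set $B_r$ takes at most $2\sigma+1$ values in each. Since $B_r$ determines $v_r$, at most $\kappa^2(2\sigma+1)$ steps have a drop.

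Between such steps the interface of the original sweep can only grow, so it changes at most $\kappa-1$ times. In total it changes at most $\kappa^3(2\sigma+1)+\kappa$ times. By (7), at most $\kappa\sigma$ further steps change the level set. Hence

$$\tau(\Omega)+1\le3\kappa^3\big(\tau(\Omega_1)+\tau(\Omega_2)+1\big).\tag{8}$$

Induction gives $\tau(V)+1\le4p\,(3\kappa^3)^{\log_{3/2}p}$, as required. ∎

For a planar graph, the subgraph on $\Omega$ has treewidth $O(\sqrt{|\Omega|})$ by the separator theorem [18]. Using $\kappa=2^{O(\sqrt{|\Omega|})}$ in (8) gives time $2^{O(\sqrt p)}\,\mathrm{poly}(N)$. By Example 3, this includes anisotropic total variation on images.

## 5. A converse theorem

Many problems on graphs of treewidth $\omega$ can be solved in time $f(\omega)N^{O(1)}$. We show that (1) is unlikely to be one of them. The Exponential Time Hypothesis (ETH) [19] asserts that, for some $\gamma>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\gamma n})$.

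**Theorem 3.** *Assume ETH. There is $\delta>0$ such that, for every sufficiently large $\omega$, no algorithm solves (1) on DAGs of treewidth at most $\omega$ in time $O(N^{\delta\omega})$. This holds when each $g_i$ is a single quadratic. It also holds for (2) with any fixed nonnegative piecewise quadratic $f$ that has a strictly concave piece.*

The theorem follows from a tradeoff between size and treewidth.

**Lemma 3.** *Given a 3-CNF formula on $n$ variables and an integer $k\ge1$, one can construct, in time $2^{O(n/k)}\mathrm{poly}(n)$, a DAG of treewidth at most $8k$ and rational quadratics $g_i$ with the following properties.*

1. *If the formula is satisfiable, then $F(\mathbf x)=0$ for some $\mathbf x\in\mathcal K$ with $\|\mathbf x\|_\infty\le4^n$.*
2. *Otherwise, $F(\mathbf x)\ge2$ for all $\mathbf x\in\mathcal K$ with $\|\mathbf x\|_\infty\le2\cdot4^n$.*

Each Boolean variable decides whether everything built so far is translated to the left or to the right. The decision is made separately in many small groups, and one shared variable forces the groups to agree. Binary counters in parametric cuts are due to Carstensen [20], and recursive copying is used for parametric shortest paths in [21].

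*Proof.* During the construction we allow *links* $c|x_i-x_j|$ with $c\ge0$. Example 3 removes them at the end.

*Testing an assignment.* For each clause and each assignment $T$ of its variables that satisfies it, create variables $u_T\ge v_T$. For $\xi\in\{\pm1\}^n$, let $\alpha_T(\xi)$ be one minus the number of disagreements between $\xi$ and $T$. This is affine in $\xi$. Define

$$E_0^\xi=2\cdot\#\{\text{clauses}\}+\sum_T\big[u_T^2+v_T^2-2\alpha_T(\xi)(u_T-v_T)\big].$$

Each bracket has minimum $-2(\alpha_T)_+^2$, attained at $u_T=-v_T=(\alpha_T)_+$. So the minimum of $E_0^\xi$ is twice the number of clauses that $\xi$ violates.

Write $E_0^\xi=E_0+\sum_l\xi_l\langle\mathbf d_l,\mathbf x\rangle$. The entries of each $\mathbf d_l$ sum to zero. Add one variable $t$ with no loss of its own. The other variables are partitioned into *groups*, initially the pairs $\{u_T,v_T\}$.

We construct functions $E_1,\dots,E_n$, and write $E_j^\xi=E_j+\sum_{l>j}\xi_l\langle\mathbf d_l,\mathbf x\rangle$, padding $\mathbf d_l$ with zeros. We maintain three properties.

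- **(a)** The linear coefficients of $E_j$ sum to zero, and $t$ occurs only in links.
- **(b)** If $\xi$ satisfies the formula, then $E_j^\xi$ vanishes at a feasible point with $\|\mathbf x\|_\infty\le4^j$.
- **(c)** If the formula is unsatisfiable, then $E_j^\xi\ge2$ for every $\xi$ at all feasible points with $\|\mathbf x\|_\infty\le3\cdot4^n-4^j$.

They hold for $j=0$.

*Adding the $j$-th choice.* Let $\rho=4^{j-1}$, let $a_i$ be the coefficient of $x_i^2$ in $E_{j-1}$, and put $\phi_i=4\rho a_i-d_{j,i}$. Links and order constraints are invariant under translation. So by (a), if $\xi_j=\varepsilon$ then

$$E_{j-1}^\xi(\mathbf x-2\varepsilon\rho\mathbf 1)=P^\xi(\mathbf x)-\varepsilon\sum_i\phi_ix_i,\tag{9}$$

where

$$P^\xi(\mathbf x)=E_{j-1}(\mathbf x)+4\rho^2\sum_ia_i+\sum_{l>j}\xi_l\langle\mathbf d_l,\mathbf x\rangle .$$

By summing absolute values of coefficients, compute an integer $H>0$ such that

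$$P^\xi(\mathbf x)-\sum_i|\phi_ix_i|\ge2-H/4\qquad\text{for all }\xi\text{ and }\|\mathbf x\|_\infty\le3\cdot4^n.\tag{10}$$

For each group $\Gamma$, create four new variables $M$ and $J^-\le J\le J^+$. Let $\phi_i^\pm=\max(\pm\phi_i,0)$ and $D^\pm=H+\sum_{i\in\Gamma}\phi_i^\pm$. Define

$$\begin{aligned}\Psi_\Gamma={}&\sum_{i\in\Gamma}\big(\phi_i^+|x_i-J|+\phi_i^-|x_i-M|\big)+H\big(|t-J|+|t-M|\big)\\&+\frac{D^-}{2\rho}(M^2+\rho^2)+\frac{D^+}{8\rho}\big[4(J^+-2\rho)^2+4(J^-+2\rho)^2-3J^2\big].\end{aligned}$$

Set $E_j=E_{j-1}+4\rho^2\sum_ia_i+\sum_\Gamma\Psi_\Gamma$, so that $E_j^\xi=P^\xi+\sum_\Gamma\Psi_\Gamma$. The linear coefficients of $J^+$ and $J^-$ cancel, which preserves (a).

Let $\varepsilon$ be the sign of $J$, with $\varepsilon=1$ if $J=0$. Use $|x-J|\ge\varepsilon(J-x)$ and $|x-M|=\varepsilon(x-M)+2(\varepsilon(M-x))_+$. The first line of $\Psi_\Gamma$ is then at least

$$-\varepsilon\sum_{i\in\Gamma}\phi_ix_i+D^+|J|-\varepsilon D^-M+2H(\varepsilon(M-t))_+.$$

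Absorb $D^+|J|$ into the square bracket and minimize over $J^\pm$. The bracket becomes $|J|(8\rho-3|J|)$ if $|J|\le2\rho$, and $(|J|-4\rho)^2$ otherwise. Both are nonnegative, so

$$\Psi_\Gamma\ge-\varepsilon\sum_{i\in\Gamma}\phi_ix_i+2H(\varepsilon(M-t))_++\frac{D^-}{2\rho}(M-\varepsilon\rho)^2.\tag{11}$$

*Property (b).* Take $\varepsilon=\xi_j$ and translate the previous point by $2\varepsilon\rho$. All old variables, including $t$, now satisfy $\varepsilon x\in[\rho,3\rho]$. In every group set

$$M=\varepsilon\rho,\qquad J=4\varepsilon\rho,\qquad J^+=\max(J,2\rho),\qquad J^-=\min(J,-2\rho).$$

Then $\Psi_\Gamma=-\varepsilon\sum_{i\in\Gamma}\phi_ix_i$, and (9) gives $E_j^\xi=0$.

*Property (c).* Suppose first that all groups have the same sign $\varepsilon$. Since $E_j^\xi$ does not depend on $\xi_j$, we may take $\xi_j=\varepsilon$. By (9) and (11), $E_j^\xi$ is at least $E_{j-1}^\xi$ at the translated point. That point has norm at most $3\cdot4^n-4^{j-1}$, so the value is at least 2.

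Otherwise, take a group of sign $+1$ with variable $M$, and one of sign $-1$ with variable $M'$. Their nonnegative terms in (11) total at least

$$2H(M-M')_++\frac H{2\rho}\big[(M-\rho)^2+(M'+\rho)^2\big]\ge\frac H4.$$

Indeed, the first term suffices if $M-M'\ge\rho$, and otherwise the bracket is at least $\rho^2/2$. Now (10) gives $E_j^\xi\ge2$.

*Size and treewidth.* After each step, add the four new variables to their group. After every $k$ steps, split each group into two halves, as evenly as possible. Groups have at most $4k$ members just after a split and at most $8k$ at any time. There are at most $2^{n/k}\mathrm{poly}(n)$ groups.

For each group, form a bag consisting of $t$ and its members just before it splits, or at the end. Join this bag to the bags of its two halves, and join all initial groups to a bag $\{t\}$. Every link and constraint lies in a bag, and the bags containing any variable are connected. So the treewidth is at most $8k$.

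Each step multiplies the sum of absolute coefficients, and their common denominator, by at most $2^{O(n)}$. All numbers thus have $O(n^2)$ bits. Removing the links from $E_n$ gives the required $F$. ∎

*Proof of Theorem 3.* Apply Lemma 3 with $k=\lfloor(\omega-2)/8\rfloor$, and rescale $[-2\cdot4^n,2\cdot4^n]$ to $[0,1]$. For fixed $\omega$, an algorithm with time $O(N^{\delta\omega})$ would decide the formula in time $2^{O(\delta+1/\omega)n}\mathrm{poly}(n)$. This contradicts ETH when $\delta$ is small and $\omega$ is large.

For (2), rescale instead onto a closed rational interval inside a strictly concave piece of $f$. On this interval, every quadratic equals $wx^2-mx+\lambda f(x)$ up to a constant, with $w>0$ once $\lambda$ is large enough. Each of these functions has an explicit lower bound on $\mathbb R$.

Let $[c_-,c_+]$ be the middle half of the interval. Add a node below all others with loss $w_0(x-c_-)^2$, and a node above all others with loss $w_0(x-c_+)^2$. This raises the treewidth by at most two. The point in part 1 of Lemma 3 pays nothing extra. Any point with an original coordinate outside the full interval pays at least $w_0(c_+-c_-)^2/4$. A weight $w_0$ of polynomial bit length therefore preserves the gap between the two cases. ∎

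## 6. Conclusion

One algorithm solves isotonic regression exactly for all piecewise quadratic losses, and it takes polynomial time on trees and on every class of orders of bounded width. Under ETH, the best possible exponent on graphs of treewidth $\omega$ is $\Theta(\omega)$. We have not optimized the constants, and the polynomial bounds are large even for trees. We leave open whether the algorithm can be made strongly polynomial, and whether Lemma 2 has an analogue for pieces of higher degree.
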